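# Revenue-Utility Tradeoff with a Fixed Number of Small-Coefficient Constraints: A Nearly Quadratic Number of Candidate Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multinomial logit model, the assortments that optimally trade expected revenue against expected utility can be found among the vertices of a planar projection of the feasible set. Known bounds on the number of these candidate assortments either depend on the numerical data or have an exponent that grows with the number of constraints. We show that the number of constraints need not enter the exponent. With $n$ products and $m$ totally unimodular constraints, $2^{O(m^3\log(m+1))}n^2$ candidates suffice, whereas the earlier bound is $(m+n)^{m+1}$. Our main theorem drops total unimodularity and gives each of $n$ items an arbitrary menu of options, with $N$ options in total. For any fixed number of linking constraints with bounded integer coefficients and any $\epsilon>0$, there are $O(Nn^{1+\epsilon})$ candidates. For projections to $d$ dimensions, the exponent depends only on $d$. Consequently, computing the efficient frontier is fixed-parameter tractable in the number of linking constraints and the size of their coefficients.

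*Key words:* multinomial logit, revenue-utility tradeoff, parametric optimization, fixed-parameter tractability

## 1. Introduction

A firm that values its customers' utility as well as its own revenue needs to see the whole tradeoff between the two. Sumida et al. (2021) show that, under the multinomial logit model with totally unimodular constraints, one parametric linear program (LP) produces a collection of candidate assortments containing an optimal solution for every weight on utility. The effort is governed by the size of this collection. Their data-independent bound is $(m+n)^{m+1}$ for $n$ products and $m$ constraints. Their experiments show far slower growth, and they ask about polynomial-time algorithms.

An exponent that grows with $m$ looks natural. Consecutive candidates can differ in $m+1$ products, and there are about $n^{m+1}$ such exchanges. We show that, for fixed $m$, only quadratically many of them can occur in one instance.

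**Main Contributions:** We consider $n$ items. For each item the firm picks one option, such as a price and a display zone. There are $N$ options in total and at most $K$ per item. The choices are linked by $m$ linear constraints with integer coefficients of absolute value at most $\Delta$. Revenues, preference weights and right sides are unrestricted.

*Totally unimodular constraints.* In the model of Sumida et al. (2021), the number of candidates is at most $2^{O(m^3\log(m+1))}n^2$ (Theorem 3.1).

*Menus and general constraints.* For fixed $m$, $\Delta$ and $\epsilon>0$, the number of candidates is $O(Nn^{1+\epsilon})$ (Theorem 5.1). The rule of one option per item does not count toward $m$, and total unimodularity is not needed.

*More than two criteria.* For fixed $m$, $\Delta$, $d$ and $\epsilon$, every $d$-dimensional projection has $O(K^{4(d-1)}n^{3(d-1)+\epsilon})$ vertices (Theorem 5.1). Both bounds rest on a dimension theorem: as long as the items keep their relative rankings, $p$ parameters generate only $O(n^{p+\epsilon})$ uniquely optimal solutions (Theorem 4.3).

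*Exact algorithms.* We list the vertices in time $C(m,\Delta,d)$ times a polynomial whose degree depends only on $d$ (Theorem 6.1).

The constants are very large, so these results concern the order of growth and not practical running times. They do not give a polynomial bound when $m$ is unrestricted.

**Related Literature:** For one cardinality constraint, Rusmevichientong et al. (2010) generate candidates from the $O(n^2)$ crossings of $n$ lines. This case is the planar $k$-set problem, for which Dey (1998) proves an upper bound of $O(n^{4/3})$ and Tóth (2001) proves a superlinear lower bound. We do not improve that case. We recover the quadratic bound for every fixed number of totally unimodular constraints.

The standard way to bound projections of polytopes is to count edge directions (Onn and Rothblum 2004). De Loera et al. (2009) apply it to $n$-fold integer programs, and a recent preprint (arXiv:2612.23316) applies it to zonotopes cut by a few halfspaces. In our setting, the exponent in the number of edge directions grows with $m$. Onn and Rozenblit (2012) give bounds that depend instead on the size of the entries of the projection. Hrubeš and Yehudayoff (2021) study planar projections in connection with algebraic complexity. For *linear* objectives over $n$-fold programs, Hemmecke et al. (2013) removed the constraint matrix from the exponent of the running time. Theorem 6.1 does the same for convex maximization with a fixed number of criteria, when the variables have bounded ranges.

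Two of our ingredients have precedents. Replacing weights by bounded ones with the same signs on short combinations is the idea of Frank and Tardos (1987); see also Sturmfels and Thomas (1997). Bounding the length of a curve whose future lies in a pointed cone is familiar from self-contracted curves (Daniilidis et al. 2015).

**Organization:** Section 2 formulates the problem. Section 3 treats totally unimodular constraints. Section 4 proves the dimension theorem, and Section 5 derives the main bounds. Section 6 gives the algorithm, Section 7 discusses applications and limits, and Section 8 concludes.

## 2. Problem Formulation

Item $i\in\{1,\dots,n\}$ has a nonempty set of options $\mathcal O_i$. Let $N=\sum_i|\mathcal O_i|$ and $K=\max_i|\mathcal O_i|$. Option $o$ has a revenue $r_o\ge0$, a preference weight $v_o\ge0$ and a column $a_o\in\{-\Delta,\dots,\Delta\}^m$, where $m,\Delta\ge1$. We call $a_o$ the *color* of the option. Withholding an item is an option of weight zero. For $b\in\mathbb Z^m$, the feasible assortments are

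$$\mathcal F=\Big\{x\in\mathcal O_1\times\dots\times\mathcal O_n:\ \sum_i a_{x_i}\le b\Big\},$$

which we assume is nonempty.

Normalize the no-purchase weight to one, and let $R(x)=\sum_i r_{x_i}v_{x_i}$ and $V(x)=\sum_i v_{x_i}$. For a weight $\lambda\ge0$ on expected utility, the problem is

$$\max_{x\in\mathcal F}\ \left\{\frac{R(x)}{1+V(x)}+\lambda\log(1+V(x))\right\}.\tag{Revenue-Utility}$$

Given vectors $w_o\in\mathbb R^d$, the polytope $\operatorname{conv}\{\sum_i w_{x_i}:x\in\mathcal F\}$ is a *$d$-dimensional shadow* of $\mathcal F$. The next lemma is a geometric form of Theorem 4.1 in Sumida et al. (2021).

**Lemma 2.1 (Candidate Assortments)** *Choose one feasible assortment for each vertex of the shadow with $w_o=(-v_o,r_ov_o)$. For every $\lambda\ge0$, one of them solves the Revenue-Utility problem.*

*Proof:* The objective is at most $z$ exactly when $R\le(1+V)(z-\lambda\log(1+V))$. The right side is concave in $V$, so the objective is quasiconvex in $(R,V)$ and has a maximizer at a vertex. ∎

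Since the objective increases in $R$, the upper vertices suffice. They correspond to the linear pieces of $\gamma\mapsto\max_{x\in\mathcal F}\{R(x)-\gamma V(x)\}$.

## 3. Candidate Assortments under Totally Unimodular Constraints

We begin with products that are either offered or withheld. We sort the candidates into boundedly many types and find, for each type, a potential of range $O(n)$. The potential increases from one candidate of the type to the next, except for losses that we charge to crossings of two products.

**Theorem 3.1 (Quadratic Bound)** *Let $A$ be a totally unimodular $m\times n$ matrix, let $b$ be integral, and let $w_1,\dots,w_n$ be affine functions. Then*

$$\gamma\mapsto\max\Big\{\sum_i w_i(\gamma)x_i:\ Ax\le b,\ x\in\{0,1\}^n\Big\}$$

*has at most $2^{O(m^3\log(m+1))}n^2$ linear pieces.*

*Proof:* Pick one parameter inside each piece. Perturb the intercepts slightly so that, at each chosen parameter, the optimum is unique and all profits $w_i$ are distinct. The resulting optima are distinct. Write $\gamma_x$ for the parameter of the optimum $x$.

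Let $\hat A$ consist of the distinct columns of $A$. There are $k\le m^2+m+1$ of them (Heller 1957). Let $z(x)\in\mathbb Z^{k+m}$ list the number of offered products of each color, followed by the slacks, so that $[\hat A\ I]z(x)=b$. By total unimodularity, every integer vector in the kernel of $[\hat A\ I]$ is a sum of circuits that agree with it in sign. Each circuit has entries in $\{0,\pm1\}$ and at most $m+1$ nonzeros.

*Types.* The LP relaxation is integral, so there is an optimal dual vector $\pi\ge0$ at $\gamma_x$ that is complementary to $x$. Offered products of color $c$ have profit at least $\pi\cdot c$, and the others have profit at most $\pi\cdot c$.

For each color, consider its worst offered product and its best withheld product. If both exist, let $f_c$ be the convex combination of their profit functions with $f_c(\gamma_x)=\pi\cdot c$. If only one exists, shift its profit function by a constant to obtain this value. For slack coordinate $\ell$, set $f_\ell\equiv\pi_\ell$. Then $f(\gamma_x)=\pi^\top[\hat A\ I]$, so $f(\gamma_x)\cdot C=0$ for every circuit $C$. The *type* of $x$ is the set of circuits for which $f(\gamma)\cdot C$ is strictly increasing.

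*Comparing two optima.* Let $\gamma_y>\gamma_x$, and let $X$ be the number of pairs of products of equal color whose profits cross between these parameters. Call the at most $2X$ products in these pairs *spoiled*. An unspoiled product of color $c$ satisfies $w_i(\gamma_y)\le f_c(\gamma_y)$ if $x$ withholds it, and $w_i(\gamma_y)\ge f_c(\gamma_y)$ if $x$ offers it.

Decompose $z(y)-z(x)$ into circuits. Assign to each color entry $+1$ a product of that color offered by $y$ but not $x$. Assign to each color entry $-1$ one offered by $x$ but not $y$. Use no product twice.

Undoing the changes of one circuit $C$ in $y$ is feasible, so these changes have positive total profit at $\gamma_y$. If its products are unspoiled, then $f(\gamma_y)\cdot C$ is at least this total. Indeed, the color entries compare as above, a slack entry $+1$ contributes $\pi_\ell\ge0$, and a slack entry $-1$ occurs only where $\pi_\ell=0$. Thus all but at most $2X$ circuits in the decomposition belong to the type of $x$.

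*Potential.* The system $\xi\cdot C\ge1$, with $C$ ranging over the type of $x$, is solved by a multiple of the slope vector of $f$. By Cramer's rule, it has a solution with $\|\xi\|_\infty\le B=(k+m)!$. Fix one for each type. If $X=0$, then $z(y)\ne z(x)$, because both optima offer the top products of each color in the same order. Hence, for every $X$,

$$\xi\cdot(z(y)-z(x))\ \ge\ 1-3(m+1)BX.$$

Sum this inequality over consecutive optima of one type. The left sides total at most $(m+1)Bn$. The parameter intervals are disjoint, so the values of $X$ total at most $n^2/2$. Each type therefore has $O(mBn^2)$ members.

Finally, a type is determined by the signs of $2^{O(m\log(m+1))}$ linear forms in dimension $O(m^2)$. There are at most $2^{O(m^3\log(m+1))}$ such sign patterns. ∎

## 4. Structure of Aligned Families

With menus, the preceding potential is unavailable. The color counts can stay constant while items move in cycles through three or more colors. We replace it with an argument that works one scale at a time.

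We first make the constraints equations. We may assume $b_\ell\le\Delta n$. For each constraint $\ell$, add $2\Delta n$ slack items, each having two options with $w_o=0$ whose columns are zero and the $\ell$th unit vector. This preserves every shadow and changes $n$, $N$ and $K$ by factors depending only on $m$ and $\Delta$. **In Sections 4 to 6, the constraints are equations.**

Let $k=(2\Delta+1)^m$ be the number of possible colors. Let $\operatorname{dist}(x,y)$ count the items on which $x$ and $y$ differ. Diameters refer to this distance.

By Gordan's lemma, there are finitely many minimal zero-sum multisets of vectors from $\{-2\Delta,\dots,2\Delta\}^m$. Let $g$ be their largest size. For $x,y\in\mathcal F$, the differing items can then be partitioned into *groups* $G$ with $|G|\le g$ and $\sum_{i\in G}(a_{y_i}-a_{x_i})=0$. Exchanging the options of one group between $x$ and $y$ keeps both feasible.

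Fix vectors $w_o\in\mathbb R^{p+1}$. A *family* $\mathcal S$ is a set of assortments in which each $x$ uniquely maximizes $t_x\cdot\sum_i w_{x_i}$ over $\mathcal F$ for a specified $t_x=(\tau_x,1)$ with $\tau_x\in\mathbb R^p$. For $x,y\in\mathcal S$, uniqueness shows that each of their groups satisfies

$$t_x\cdot\sum_{i\in G}(w_{y_i}-w_{x_i})\ <\ 0\ <\ t_y\cdot\sum_{i\in G}(w_{y_i}-w_{x_i}).\tag{1}$$

A *move* is an ordered pair $e=(c,c')$ of distinct colors. A set of items is *aligned* on $\mathcal S$ if two conditions hold.

1. For each item $i$ in the set and each color $c$ in its menu, one option $o(i,c)$ is a best option of that color under every $t_x$, $x\in\mathcal S$. Write $\delta_i(e)=w_{o(i,c')}-w_{o(i,c)}$.
2. For each move $e$, the items in the set that have both colors can be ordered so that $t_x\cdot\delta_i(e)$ is nonincreasing along the order for every $x\in\mathcal S$.

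We give the reverse move the reverse order. We fix an aligned set, keep it for all subfamilies, and call the remaining items *free*. By uniqueness, the option of an aligned item is determined by its color. An aligned item is *active* if it is not constant on the family.

**Lemma 4.1 (Thresholds)** *(a) For $x\in\mathcal S$, in the order of $e=(c,c')$, all items of color $c'$ in $x$ precede all items of color $c$ in $x$. (b) A family of diameter at most $D$ has at most $k^2D$ active items.*

*Proof:* If (a) fails, swapping the colors of two items preserves feasibility without lowering the objective under $t_x$. This contradicts uniqueness.

For (b), fix $x\in\mathcal S$. An active item $i$ makes some move $e=(c,c')$ from $x$ to some $y\in\mathcal S$. By (a), no item that precedes $i$ in the order of $e$ has color $c$ in $y$. Hence $i$ is among the first $D$ items in this order that have color $c$ in $x$. Sum over the moves. ∎

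Next we define a measure of progress. Call a set of vectors *positive* if some $t=(\tau,1)$ has a positive inner product with each of them. Let $M_e(\mathcal S)$ be the set of aligned items that take both colors of $e$ on $\mathcal S$.

A *pattern* is a nonempty multiset $\{e_1,\dots,e_j\}$ of at most $g$ moves. Its *lifts* in $\mathcal S$ are the vectors $\sum_\ell\delta_{i_\ell}(e_\ell)$ with $i_\ell\in M_{e_\ell}(\mathcal S)$, where items may repeat. A set of patterns is *definite* for $\mathcal S$ if all their lifts together form a positive set. The *defect* $q(\mathcal S)$ is the number of sets of patterns that are not definite.

The defect is bounded in terms of $m$ and $\Delta$. Passing to a subfamily only removes lifts, so definite sets stay definite. In particular, a subfamily with the same defect has exactly the same definite sets.

The next lemma is the main step. After a subdivision, the parts whose defect has not dropped occupy only a $p$-dimensional region.

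**Lemma 4.2 (Splitting)** *There is a constant $C_0=C_0(m,\Delta,p)\ge1$ with the following property. Suppose $\mathcal S$ has at most $J$ active items and at most $X$ free items. Let $s$ be a positive integer with $J/s\ge\max\{1,X\}$. Then $\mathcal S$ can be partitioned into at most $s^{k^2}$ families of smaller defect and at most $C_0s^p$ families with at most $C_0J/s$ active items each.*

*Proof:* *Cells.* Put $h=\lceil J/s\rceil$. For each move $e=(c,c')$, cut the ordered set $M_e(\mathcal S)$ into at most $s$ consecutive blocks of size at most $h$. By Lemma 4.1(a), each $x\in\mathcal S$ has a block $B_e(x)$ with the following property: items of $M_e(\mathcal S)$ with color $c'$ in $x$ lie in or before it, and those with color $c$ lie in or after it. Use the same block for the reverse move, and take $B_e(x)=\varnothing$ if $M_e(\mathcal S)$ is empty.

Assortments with the same blocks form a *cell*. There are at most $s^{k^2}$ cells, and the cell $\mathcal S_x$ containing $x$ satisfies

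$$M_e(\mathcal S_x)\subseteq B_e(x).\tag{2}$$

Set aside the cells of smaller defect. Call the union of the other cells the *core*.

*Bounded surrogates.* A *tagged pattern* is a nonempty multiset of at most $g$ triples $(\Gamma,c,c')$, where $\Gamma$ is a set of colors and $c,c'$ are distinct members of $\Gamma$. An *array* $u$ specifies a vector $u(\Gamma,c)\in\mathbb R^{p+1}$ for every $\Gamma$ and $c\in\Gamma$. It gives a tagged pattern the value $\sum(u(\Gamma,c')-u(\Gamma,c))$. The *signature* of $u$ records which sets of tagged patterns have a positive set of values.

There are finitely many signatures. Independently of the instance, fix one array $\bar u$ for each signature that occurs. For each of its positive sets, fix one witness $\bar t=(\bar\tau,1)$. By finiteness, there is $\kappa=\kappa(m,\Delta,p)\ge1$ such that all these array entries and witnesses have Euclidean norm at most $\kappa$, and all witnessed inner products are at least $1/\kappa$.

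For an active item $i$, let $\Gamma_i$ be the set of colors that it takes on $\mathcal S$. For each $\Gamma$ that occurs, choose one item $j$ with $\Gamma_j=\Gamma$ and set $u(\Gamma,c)=w_{o(j,c)}$. Set the other entries to zero. Let $\bar u$ be the fixed array with the signature of $u$, and define

$$\Psi(x)=\sum_{i\text{ active}}\bar u(\Gamma_i,a_{x_i}).$$

Let $\Phi(x)$ consist of the first $p$ coordinates of $\Psi(x)$.

*Distances in the core.* Take $x,y$ in the core and partition their differing items into groups. Discard each group that contains a free item or meets one of the blocks $B_e(x)$ or $B_e(y)$. At most $E=X+2k^2h$ groups are discarded. Let $\mathcal G$ be the set of remaining groups, and let $\mathcal D$ be the set of patterns of their moves from $x$ to $y$.

We claim that $\mathcal D$ is definite for $\mathcal S$.Suppose an item $i$ in $G\in\mathcal G$ makes the move $e=(c,c')$. It belongs to $M_e(\mathcal S)$, has color $c$ in $x$, and is outside $B_e(x)$. Hence it comes after that block. By (2) and alignment,

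$$t_y\cdot\delta_j(e)\ge t_y\cdot\delta_i(e)\qquad\text{for all }j\in M_e(\mathcal S_x).$$

Together with (1), this shows that every lift in $\mathcal S_x$ of the pattern of $G$ has a positive inner product with $t_y$. So $\mathcal D$ is definite for $\mathcal S_x$. This cell has the same defect as $\mathcal S$, which proves the claim.

Now tag the move of each item $i$ with $\Gamma_i$. The value under $u$ of each resulting tagged pattern is a lift in $\mathcal S$, because the item representing $\Gamma_i$ takes every color in $\Gamma_i$. By the claim, these values form a positive set, and so do their values under $\bar u$. Let $z$ be the sum of the latter over $\mathcal G$. One of the fixed witnesses gives

$$\bar t\cdot z\ge|\mathcal G|/\kappa.$$

Exchanging the roles of $x$ and $y$, with the same groups, gives a witness $\bar t'$ with $\bar t'\cdot z\le-|\mathcal G|/\kappa$. The vector $\bar t-\bar t'$ has norm at most $2\kappa$ and last coordinate zero. Hence the first $p$ coordinates of $z$ have norm at least $|\mathcal G|/\kappa^2$.

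The discarded groups contribute a vector of norm at most $2\kappa gE$ to $\Psi(y)-\Psi(x)$. Therefore

$$\operatorname{dist}(x,y)\le g(|\mathcal G|+E)\le g\kappa^2\|\Phi(y)-\Phi(x)\|+(2g^2\kappa^3+g)E.\tag{3}$$

*Partitioning the core.* We have $\|\Phi(x)\|\le\kappa J\le\kappa sh$. A grid of cubes of side $h$ thus divides the image of $\Phi$ into at most $(2\kappa s+2)^p$ parts. Partition the core accordingly. Since $h\le2J/s$ and $X\le J/s$, inequality (3) bounds the diameter of each part by a constant times $J/s$. Lemma 4.1(b) gives the required bound on its active items. None of the constants depends on $s$. ∎

**Theorem 4.3 (Dimension of an Aligned Family)** *For $\epsilon>0$, there is $C_1=C_1(m,\Delta,p,\epsilon)\ge1$ with the following property. If $\mathcal S$ has diameter at most $D$ and at most $X$ free items, and $\max\{1,X\}\le\rho\le D$, then $\mathcal S$ can be partitioned into at most $C_1(D/\rho)^{p+\epsilon}$ sets of diameter at most $C_1\rho$. If no item is free, then $|\mathcal S|\le C_1n^{p+\epsilon}$.*

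*Proof:* Choose an integer $s\ge2C_0$ with $C_0s^p(C_0/s)^{p+\epsilon}\le1/2$. Let $F_q(J)$ be the number of parts needed, in the worst case, to partition a subfamily of defect at most $q$ with at most $J$ active items into parts with at most $s\rho$ active items each.

For $J\le s\rho$, one part suffices. For $J>s\rho$, Lemma 4.2 gives

$$F_q(J)\le s^{k^2}F_{q-1}(J)+C_0s^pF_q(C_0J/s),\qquad F_{-1}=0.$$

Here $\rho\le C_0J/s\le J/2$. Induction on $q$, and then on $\lceil\log_2(J/\rho)\rceil$, yields

$$F_q(J)\le(2s^{k^2})^q(J/\rho)^{p+\epsilon}\qquad\text{for }J\ge\rho,$$

because each term of the recursion is at most half of this bound.

The defect is bounded by a constant, and Lemma 4.1(b) allows $J=k^2D$. Each final part has diameter at most $s\rho+X\le(s+1)\rho$, which proves the first statement. For the second, take $\rho=1$ and $J=n$. Each final part then has at most $k^s$ members. ∎

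## 5. Bounding the Number of Candidate Assortments

We now remove the alignment assumption.

**Theorem 5.1 (Number of Vertices)** *For all $m,\Delta\ge1$, $d\ge2$ and $\epsilon>0$, there is $C=C(m,\Delta,d,\epsilon)$ such that the following bounds hold for every feasible set of Section 2.*

*(a) Every two-dimensional shadow has at most $CNn^{1+\epsilon}$ vertices.*

*(b) Every $d$-dimensional shadow has at most $CK^{4(d-1)}n^{3(d-1)+\epsilon}$ vertices.*

*Proof:* Put $p=d-1$. Each vertex is exposed by an open cone of linear functions, and hence by one whose last coordinate is $1$ or $-1$. By symmetry, it suffices to count the vertices of the first kind. Choose one exposing vector $(\tau,1)$ for each.

Perturb the last coordinates of the $w_o$ slightly and generically. Each chosen vector then has a unique optimal assortment, whose unperturbed image is the corresponding vertex. Thus it suffices to bound the size of a family.

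*Part (b).* Consider the affine functions of $\tau$ that compare two options of one item, and those that compare an option change of one item with an option change of another. There are $O(n^2K^4)$ such functions, so they have $O((n^2K^4)^p)$ sign patterns, counting zeros. All items are aligned on a subfamily whose parameters share a sign pattern. Theorem 4.3 bounds each such subfamily by $C_1n^{p+\epsilon}$, which proves (b).

*Part (a).* Now $p=1$. Order the family by $\tau_x$, and call a set of consecutive members a *run*. We first show that

$$\operatorname{dist}(x,z)\le g\operatorname{dist}(x,y)\qquad\text{whenever }\tau_x<\tau_z<\tau_y.\tag{4}$$

By (1), the gain of each group of changes from $x$ to $z$ is negative at $\tau_x$ and positive at $\tau_z$. It is affine, so it is also positive at $\tau_y$. If $y$ agreed with $x$ on that group, the same changes would improve $y$. Hence every group contains an item on which $x$ and $y$ differ, and (4) follows.

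Consequently, a partition of a run into sets of diameter at most $H$ yields a partition into no more runs, each of diameter at most $2gH$. Start at the first member, continue to the last member of its set, and repeat on what remains.

Next we count the failures of alignment. For each item and color, take the upper envelope of the option profits as a function of $\tau$. Each breakpoint is an *event* involving that item.

For two items $i,j$ and a move, the difference of their gains under these envelopes has at most $|\mathcal O_i|+|\mathcal O_j|$ linear pieces. Each sign change inside a piece is an event involving $i$ and $j$.

There are at most $N+k^2nN\le2k^2nN$ events, counted with multiplicity. Unique optimality is an open condition, so we may take the $\tau_x$ to avoid them. The events of a run are those between its first and last parameters. Items involved in none of them are aligned on the run, as we see by ordering their gains at the midpoint of that interval.

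Let $\sigma\ge2$ be a large constant. Let $T(\rho)$ be the largest size of a run with at most $\rho$ events and diameter at most $\sigma\rho$. If $\rho<1$, then no item is free, and Lemma 4.1(b) gives $T(\rho)\le k^{k^2\sigma}$.

If $\rho\ge1$, then at most $2\rho$ items are free. Apply Theorem 4.3 at resolution $2\rho$ and convert the parts into runs. We obtain at most $C_1\sigma^{1+\epsilon}$ runs, each of diameter at most $4gC_1\rho$.

At most $\sigma$ further cuts leave at most $\rho/\sigma$ events in every run. To make them, scan the gaps between members and cut at a gap whenever the number of events since the previous such cut exceeds $\rho/\sigma$. With $\Lambda=\sigma/(4gC_1)$, we get

$$T(\rho)\le(C_1+1)\sigma^{1+\epsilon}\,T(\rho/\Lambda).$$

Choose $\sigma$ so large that $(C_1+1)\sigma^{1+\epsilon}\le\Lambda^{1+2\epsilon}$. Iterating gives $T(\rho)\le k^{k^2\sigma}(\Lambda\rho)^{1+2\epsilon}$ for $\rho\ge1$.

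Finally, cut the whole family into at most $1+2k^2N$ runs with at most $n$ events each. Their diameters are at most $n$, so the family has at most $(1+2k^2N)T(n)=O(Nn^{1+2\epsilon})$ members. Replace $\epsilon$ by $\epsilon/2$. ∎

## 6. Constructing the Efficient Frontier

The surrogates and partitions are used only in the analysis. The algorithm is a standard vertex enumeration, due in the plane to Eisner and Severance (1976).

**Theorem 6.1 (Exact Algorithm)** *For rational data of encoding length $L$, we can list the vertices of a $d$-dimensional shadow, with a feasible assortment for each, in time $C(m,\Delta,d)L^{c(d)}$, where $c(d)$ depends only on $d$. In particular, for fixed $m$, $\Delta$ and $\epsilon>0$, solving $O(Nn^{1+\epsilon})$ linear optimization problems over $\mathcal F$ produces a list that contains an optimal solution to the Revenue-Utility problem for every $\lambda\ge0$.*

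*Proof:* For a linear objective, keep only the best option of each color for each item. With binary variables $y_{ic}$, fixed to zero for unavailable colors, the constraints become

$$\sum_c y_{ic}=1\ \text{ for all }i,\qquad \sum_{i,c}c\,y_{ic}=b.$$

This is an $n$-fold integer program whose blocks depend only on $m$ and $\Delta$. For fixed blocks, such a program can be solved with a number of operations that is cubic in $n$ and linear in its encoding length (Hemmecke et al. 2013). By scaling the objective, we can break ties lexicographically in the $d$ criteria, so each solution gives a vertex.

Maintain the convex hull of the vertices found so far, and test each of its defining inequalities by linear optimization. Either we find a new vertex or the hull equals the shadow. The hull computations have polynomial running time and bit length, with degree depending only on $d$. In the plane, all but a constant number of tests find a new vertex or confirm a new edge. Theorem 5.1 and Lemma 2.1 complete the proof. ∎

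The objective value of each listed assortment is affine in $\lambda$. The upper envelope of these functions gives the efficient frontier of Sumida et al. (2021).

## 7. Applications and Limits

**Price menus with quotas.** Give each of $n$ products $K$ possible prices, with arbitrary preference weights. Impose any fixed number of quotas, such as limits on assortment size, brands and promotions. The quotas may overlap and may depend on the chosen prices. Since $\Delta=1$, there are $O(Kn^{2+\epsilon})$ candidates.

**Display zones.** Suppose there are $m$ zones with arbitrary capacities, and each preference weight depends arbitrarily on the product and its zone. For fixed $m$, there are $O(n^{2+\epsilon})$ candidates, or $O(Kn^{2+\epsilon})$ if each product also has $K$ prices. Likewise, the parametric transportation problem with $n$ unit supplies and a fixed number of destinations with integer demands has $O(n^{2+\epsilon})$ breakpoints.

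**Block-structured programs.** A bounded group of products with its own price ladder or precedence rules can be merged into one item. So can a block of an $n$-fold integer program with fixed block matrices and bounded variable ranges. For such programs, Theorem 6.1 reduces the maximization of any quasiconvex function of $d$ linear criteria to evaluating it on a list whose size has an exponent depending only on $d$.

**Bounded coefficients are needed.** Fix $h\ge2$ and let $B$ be large. Create one item for each of the digits $z_1,\dots,z_h\in\{0,\dots,B-1\}$, and one item with $B^2$ options for each pair of digits. Then $h(h-1)$ equations with coefficients of absolute value below $B$ make the choices consistent.

For $y=\sum_jz_jB^{j-1}$, both $y$ and $y^2$ are sums of option values. The resulting shadow has $B^h$ vertices on a parabola, while $N\le h^2B^2$. Thus the exponent must grow with $m$ if $\Delta$ may grow polynomially with $N$.

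**The constant cannot be polynomial in $m$.** Parametric shortest paths can have superpolynomially many breakpoints, a result of Carstensen reproved by Mulmuley and Shah (2001). Their flow constraints are totally unimodular.

## 8. Conclusion

For a fixed number of linking constraints with bounded integer coefficients, the number of candidate assortments is bounded by a polynomial whose degree depends only on the number of criteria. For revenue and utility, the bound is nearly quadratic. We do not know whether the exponent two is optimal, or whether a bound like Dey's holds for every fixed number of constraints. It would also be useful to reduce the constants and to replace the item menus with a general matroid.
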